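\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Hl}{\mathcal H}
\newcommand{\n}{\mathfrak n}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\pto}{\stackrel{\mathbb P}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\begin{document}

\title[Apparent criticality in joint Hawkes estimation]{Apparent Criticality in the Joint Estimation of Hawkes Backgrounds and Triggering Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study maximum likelihood for a space-time Hawkes process when the background and a non-parametric triggering kernel are fitted together from one catalog. We prove that spatial structure missed by the background model, however weak, can force the fit to criticality. Suppose the background is modeled as uniform, while the true one is non-constant on a torus or breaks a symmetry of a convex window. Then the fitted background tends to zero and the fitted branching ratio is asymptotically at least one, whatever its true value in $[0,1)$. For Gaussian-mixture backgrounds of fixed bandwidth we bound the fitted ratio from below. Under any misspecification, the bound equals one for Poisson data and tends to one as aftershock zones shrink. Conversely, we prove consistency of the joint estimator under a resolution condition, and show that this condition is sharp for uniform, histogram and spline backgrounds on the torus. With horizon $T$ and largest lag $L$, unresolved heterogeneity of amplitude $\varepsilon$ is harmless if $\varepsilon^2\min(L,\sqrt T)\to0$, and sends the fitted branching ratio to one if $\varepsilon^2\min(L,\sqrt T)\to\infty$.

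\medskip
\noindent\textsc{Keywords:} Hawkes processes, ETAS models, branching ratio, declustering, misspecification, sieve maximum likelihood.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks whether likelihood methods can separate background from triggered activity when neither is known. In the Epidemic Type Aftershock Sequence (ETAS) model \cite{Ogata}, the split is summarized by the branching ratio $\n$, the mean number of events triggered directly by one event. The value $\n=1$ is critical. Whether seismicity operates near it has long been debated \cite{Nandan,Elst}, and much of the evidence consists of fitted values of $\n$.

Our starting point is the work of Ba\~nales and Jaramillo \cite{BJ}. They estimate the background by projected Wasserstein-Fisher-Rao flows, implemented on Gaussian mixtures of fixed bandwidth, and prove a conditional consistency theorem when the triggering kernel is known. On a Mexican catalog their fit is subcritical, while the background estimator of \cite{ZOV} leads to a supercritical one. They leave open the joint estimation of the background and a non-parametric kernel, and the identifiability of the two components.

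Given events $(t_i,x_i,r_i)_{i\leq N}$ with times in $(0,T]$, locations in $\Z$ and magnitudes $r_i$, the joint problem is to maximize
\begin{equation}\label{eq:lik}
\sum_{i=1}^N\log\lambda(t_i,x_i)-\int_0^T\!\!\int_\Z\lambda\,dx\,dt,
\qquad
\lambda(t,x)=\rho(x)+\sum_{t_i<t}\nu(t-t_i,x-x_i,r_i),
\end{equation}
over a class of backgrounds $\rho$ and a growing class of kernels $\nu$. Up to boundary conventions, a constant $\rho$ and a histogram $\nu$ give the declustering method of Marsan and Lenglin\'e \cite{ML}, and histograms for both give an estimator of Fox, Schoenberg and Gordon \cite{FSG}. No background class is exactly right, so one would like a small error in that class to cause only a small error in the branching ratio. We show that this is false, and we determine how small the error has to be.

\subsection{Existing work on apparent criticality}

That heterogeneity can imitate contagion is an old observation \cite{Feller}. For Hawkes processes, Filimonov and Sornette \cite{FS} showed numerically that regime changes in time produce nearly critical fits; see also \cite{Sornette}, and \cite{Hillebrand} for the analogous effect in GARCH models. The work closest to ours is that of Nandan, Ram, Ouillon and Sornette \cite{Nandan}. They found that fitted ETAS branching ratios fall well below one once the background is allowed to vary in space. The direction of the bias is therefore known. We know of no earlier theorem showing that it reaches the critical value, or that it persists when the heterogeneity is arbitrarily small.

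It is also known that triggering at very long lags resembles a background. This underlies the processes without ancestors of Br\'emaud and Massouli\'e \cite{BM} and the orphaned aftershocks of van der Elst \cite{Elst}. Herrera-Mar\'in \cite{HM} recently found the resulting minimax rate for $\n$ in a correctly specified temporal model. Posterior contraction for both components is proved in \cite{DRR} for temporal processes and in \cite{MS} for replicated space-time catalogs. Both papers assume a correct model and kernels of fixed finite range, which excludes the effect studied here.

\subsection{Negative backgrounds}

Let $\Lambda(x)$ be the long-run mean intensity, $\bar\Lambda$ its integral, and $h(z)$ the mean density of direct offspring at displacement $z$. The true background is $\rho_\star=\Lambda-h*\Lambda$. On a bounded region, for any constant $K\geq\sup h$, this can be written as
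\begin{equation}\label{eq:key}
\rho_\star=-K\bar\Lambda+(\delta_0+K-h)*\Lambda .
\end{equation}
The measure in parentheses is nonnegative, and a kernel that spreads it over very long lags reproduces the last term. Thus every spatial background is imitated by extra triggering together with a \emph{negative} constant background. The likelihood is concave, so it pushes the fitted constant toward that negative value until the constant reaches zero.

\subsubsection{Apparent criticality}
Theorem~\ref{thm:main} makes this argument rigorous for the uniform background model. The fraction of events declared triggered tends to one, and the fitted branching ratio is asymptotically at least one. This holds for every non-constant background on a torus. On a rectangle it holds for every background that lacks one of the symmetries of the rectangle. No moment condition beyond subcriticality is needed, so all Omori exponents $p>1$ and productivities of infinite variance are covered.

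\subsubsection{Consistency and its threshold}
Theorem~\ref{thm:cons} shows that the joint estimator does recover the background when the squared approximation and estimation errors are small compared with $1/\min(L_T,\sqrt T)$, where $L_T$ is the largest fitted lag. Theorem~\ref{thm:threshold} shows that this scale is sharp, also for histogram and spline backgrounds. For long lags the transition occurs at amplitude $T^{-1/4}$.

\subsection{Gaussian-mixture backgrounds}

For the mixtures used in \cite{BJ}, Theorem~\ref{thm:gauss} gives
\[
\hat\n_T\geq1-3\omega/\Delta-\op(1).
\]
Here $\Delta$ is the distance from the true background to the mixture class, and $\omega$ measures the size of aftershock zones relative to the scale on which the background varies. The bound does not depend on the algorithm that selects the mixture.

Section~\ref{sec:model} defines the model and the estimator, and Section~\ref{sec:tools} develops the comparison with negative backgrounds. Sections~\ref{sec:main} and~\ref{sec:gauss} treat uniform and Gaussian-mixture backgrounds. Section~\ref{sec:cons} proves consistency and locates the threshold. A discussion follows in Section~\ref{sec:disc}, and the supporting estimates are proved in the appendices.

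\section{Model and joint likelihood}\label{sec:model}

\subsection{Hawkes processes and the ETAS model}

We consider three kinds of region.
\begin{itemize}
\item[(W)] $\Z$ is a bounded, convex, open window in $\R^d$. Offspring falling outside it are discarded, and functions on $\Z$ are extended by zero.
\item[(P)] $\Z=\R^d/\mathbb Z^d$ is periodic, and $|z|$ denotes the distance to the origin.
\item[(E)] $\Z=\R^d$ is the entire space.
\end{itemize}
Marks are independent with law $Q$. A \emph{kernel} is a function $\nu(s,z,r)\geq0$ of a lag $s>0$, a displacement $z$ and a mark $r$, which depends on $z$ only through $|z|$ and satisfies $\|\nu\|:=\int\nu\,ds\,dz\,Q(dr)<\infty$. Its excitation field is
\[
B^\nu(t,x)=\sum_{t_i<t}\nu(t-t_i,x-x_i,r_i).
\]
As in \cite{BJ}, the catalog has no events before time zero. Its compensator is $\lambda_\star\,dt\,dx\,Q(dr)$, where $\lambda_\star=\rho_\star+B^{\nu_\star}$. Put
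\[
m=\int_\Z\rho_\star,\qquad \n=\|\nu_\star\|,\qquad h(z)=\int\nu_\star\,ds\,Q(dr),\qquad \kappa(r)=\int\nu_\star\,ds\,dz .
\]
We always assume $0<m<\infty$ and $0\leq\n<1$. In cases (W) and (P) we also assume that $h$, $\rho_\star$ and $1/\rho_\star$ are bounded. The isotropic ETAS model is the case $\nu_\star=\kappa(r)g(s)f(z;r)$, with $g(s)\propto(s+c)^{-p}$ and Gutenberg-Richter marks.

The mean intensity $\Lambda_t=\E\lambda_\star(t,\cdot)$ increases to the integrable solution of
\begin{equation}\label{eq:Lambda}
\Lambda=\rho_\star+h*\Lambda\quad\text{on }\Z.
\end{equation}
Its integral satisfies $\bar\Lambda\leq m/(1-\n)$, with equality in cases (P) and (E). The true fraction of triggered events is $f_\star=1-m/\bar\Lambda\leq\n$.

An integral of a space-time field with no indicated domain is taken over $(0,T]\times\Z$. We write $\langle\cdot,\cdot\rangle$ for the spatial pairing. Limits are taken as $T\to\infty$.

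\subsection{The joint estimator}

The background model $\mathcal C_T$ is the convex cone generated by $n_T$ probability densities on $\Z$. The kernel model $\mathcal V_T$ is the convex cone generated by finitely many kernels
\[
\nu_b(s,z,r)=a_b(r)k_b(s,z),\qquad\int a_b\,dQ=1,
\]
which vanish for $s>L_T$. Both cones are deterministic. In cases (P) and (E) we normalize the generators by $\|k_b\|_1=1$. In case (W) we use
\[
\iint k_b(s,z)\,\frac{|\Z\cap(\Z+z)|}{|\Z|}\,ds\,dz=1 .
\]
The spherical mean of $|\Z\cap(\Z+z)|$ is continuous and positive at every radius below $\diam\Z$. Hence, in case (W),
\begin{equation}\label{eq:range}
\iint_{|z|\leq R}k_b\,ds\,dz\leq C_R\qquad\text{for }R<\diam\Z,
\end{equation}
uniformly in $b$ and $T$. We measure the size of the model by
\[
D_T=n_T+\sum_b\|k_b\|_1^2\int a_b^2\,dQ,
\]
which is at least the number of generators. Two conditions will be used.
\begin{itemize}
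\item[(S1)] $L_T\to\infty$, $L_T=o(T)$ and $D_T\log T=o(T)$.
\item[(S2)] For every kernel $\nu$, supported in $|z|\leq\diam\Z$ in case (W), the $\|\cdot\|$-distance from $\nu$ to $\mathcal V_T$ tends to zero.
\end{itemize}
Histograms in lag, distance and magnitude satisfy both conditions if their ranges grow and their bins shrink slowly enough. In cases (P) and (E), a histogram with $J_1$ lag bins, $J_2$ distance bins and $J_3$ equiprobable magnitude bins has $D_T=n_T+J_1J_2J_3^2$.

Let $(\hat\rho,\hat\nu)$ be any measurable maximizer of \eqref{eq:lik} over $\mathcal C_T\times\mathcal V_T$. One exists when all the integrals $\int B^{\nu_b}$ are positive, and under (S1) this has probability tending to one (Appendix~\ref{app:avg}). Write $\hat\nu=\sum_b\hat\theta_b\nu_b$ and $\hat\lambda=\hat\rho+B^{\hat\nu}$. Optimality under a common rescaling of both components gives
\begin{equation}\label{eq:mass}
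\int\hat\lambda=N .
\end{equation}
The fitted branching ratio and the fitted fraction of triggered events are
\[
\hat\n_T=\|\hat\nu\|,\qquad \hat f_T=\frac1N\int B^{\hat\nu}=1-\frac TN\int_\Z\hat\rho .
\]
By optimality under rescaling of $\hat\nu$, the quantity $\hat f_T$ is also the average over the events of the declustering probabilities $B^{\hat\nu}/\hat\lambda$.

\section{Comparison with negative backgrounds}\label{sec:tools}

The argument needs three ingredients. First, long-lag kernels can produce prescribed static fields. Second, the time average of the fitted excitation is always close to a convolution of $\Lambda$. Third, as long as the fitted background stays away from zero, the estimator performs as well as competitors whose background is negative.

\subsection{Remote triggering}

Let $\mathcal R$ be the closure in $L^1(\Z)$ of the set of functions $k*\Lambda$, with $k\geq0$ radial and integrable. It is a convex cone, and approximate identities show that $\Lambda\in\mathcal R$. In cases (W) and (P), apply \eqref{eq:key} with $K-h$ restricted to $|z|\leq\diam\Z$. This gives
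\begin{equation}\label{eq:inR}
\rho_\star+K\bar\Lambda\in\mathcal R\qquad\text{for }K\geq\|h\|_\infty .
\end{equation}

\begin{proposition}\label{prop:remote}
Assume {\rm(S2)}. For every $F\in\mathcal R$ there are deterministic $\nu_T\in\mathcal V_T$ such that
\[
\E\int|B^{\nu_T}-B^{\nu_\star}-F|=o(T).
\]
\end{proposition}

Appendix~\ref{app:cluster} proves this, together with the laws of large numbers
\begin{equation}\label{eq:lln}
\frac NT\pto\bar\Lambda,\qquad\Big\|\frac1T\int_0^T\lambda_\star(t,\cdot)\,dt-\Lambda\Big\|_1\pto0 .
\end{equation}

\subsection{Time averages of the fitted excitation}

A \emph{test function} is a bounded measurable function on $\Z$. In case (W) we also require its support to be a compact subset of $\Z$. Put $\hat h(z)=\int\hat\nu\,ds\,Q(dr)$.

\begin{proposition}\label{prop:avg}
Assume {\rm(S1)}, and let $\hat\rho\geq0$ and $\hat\nu\in\mathcal V_T$ be any estimators satisfying \eqref{eq:mass}.
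\begin{itemize}
\item[(i)] There is a constant $C$ such that $\PP[\sum_b\hat\theta_b\leq C]\to1$.
\item[(ii)] For every test function $\phi$, we have $T^{-1}\int B^{\hat\nu}\phi=\langle\hat h*\Lambda,\phi\rangle+\op(1)$.
\item[(iii)] We have $\hat\n_T\geq\hat f_T-\op(1)$. In cases {\rm(P)} and {\rm(E)}, $\hat\n_T=\hat f_T+\op(1)$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:avg}.

\subsection{An oracle inequality}

For a nonnegative field $\lambda$, let $\Hl^2(\lambda)=\int(\sqrt\lambda-\sqrt{\lambda_\star})^2$. For every $S\subseteq(0,T]\times\Z$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:HL1}
\int_S|\lambda-\lambda_\star|\leq\Hl^2(\lambda)+2\Hl(\lambda)\Big(\int_S\lambda_\star\Big)^{1/2}.
\end{equation}
A \emph{competitor} is a field
\[
\tilde\lambda=\rho_T+B^{\nu_T}-A_T,
\]
where $\rho_T\in\mathcal C_T$ and $\nu_T\in\mathcal V_T$ are deterministic and $A_T\geq0$ is a bounded sequence of constants, equal to zero in case (E). A competitor may take negative values, so its likelihood need not be defined. With $c_0=(1-\n)/2$, set
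\[
G=\{\tilde\lambda>c_0\lambda_\star\},\qquad X=\int_G\frac{(\tilde\lambda-\lambda_\star)^2}{\tilde\lambda},\qquad Y=\int_{G^c}\lambda_\star .
\]

\begin{proposition}\label{prop:oracle}
Assume {\rm(S1)} and fix $\mu_0>0$. On the event $\{\hat\rho-\mu_0\in\mathcal C_T\}$,
\begin{equation}\label{eq:oracle1}
\Hl^2(\hat\lambda)\leq X+\Op\big(\sqrt{\E X}+\E Y+D_T\log T\big),
\end{equation}
and in particular
\begin{equation}\label{eq:oracle2}
\Hl^2(\hat\lambda)=\Op\big(\E\,\Hl^2(\tilde\lambda_+)+D_T\log T\big).
\end{equation}
If $A_T=0$, both bounds hold without restriction to that event.
\end{proposition}

The proof is in Appendix~\ref{app:oracle}. It uses the standard Hellinger bound for likelihood ratios of counting processes \cite{vdG} and the first-order conditions of a convex model, as in \cite{Patilea}. The additional point is that the competitor may lie outside the model.

\section{Apparent criticality}\label{sec:main}

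Throughout this section we are in case (W) or (P), and $\mathcal C_T$ consists of the nonnegative constants. We write $\hat\rho=\hat\mu_T$.

\subsection{Heuristic considerations}

Suppose that $\hat\mu_T$ stays away from zero. By \eqref{eq:inR} and Proposition~\ref{prop:oracle}, the fitted intensity must then be asymptotically exact, even though the model is wrong. Averaging over time shows that a model with a positive uniform background reproduces the map $\Lambda$. Such a model can only produce maps that have all the symmetries of the region. If $\Lambda$ lacks one of them, $\hat\mu_T$ must tend to zero.

\subsection{Exceptional backgrounds}

Call $\rho_\star$ \emph{exceptional} if
\begin{equation}\label{eq:exc}
\Lambda=\mu+q*\Lambda\quad\text{a.e. on }\Z
\end{equation}
for some constant $\mu>0$ and some nonnegative measure $q$. In case (P), $q$ is required to be finite. In case (W), it is a radial Radon measure on the open ball $\{|z|<\diam\Z\}$. Constant backgrounds are exceptional by \eqref{eq:Lambda}.

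\begin{proposition}\label{prop:exc}
The background $\rho_\star$ is not exceptional in any of the following situations, where functions equal almost everywhere are identified.
\begin{itemize}
\item[(a)] Case {\rm(P)}, and $\rho_\star$ is not constant.
\item[(b)] Case {\rm(W)}, and some isometry of $\R^d$ preserves $\Z$ but not $\rho_\star$.
\item[(c)] Case {\rm(W)}, $d\geq2$, $\Z$ is a polytope, and $\rho_\star$ has no continuous version on $\Z$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose \eqref{eq:exc} holds, and let $\mathsf Sf=\one_\Z(q*f)$. The function $\Lambda$ is bounded by $\|\rho_\star\|_\infty/(1-\n)$. Moreover $\Lambda\geq\mu$ and $\mathsf S\Lambda\leq(1-\mu/\|\Lambda\|_\infty)\Lambda$. Iterating \eqref{eq:exc} therefore gives
\[
\Lambda=\mu\sum_{j\geq0}\mathsf S^j\one_\Z,
\]
with convergence in $L^\infty$. In case (P) each term is constant. In case (W) each term is invariant under the isometries of $\Z$, because $q$ is radial. The function $\rho_\star=\Lambda-h*\Lambda$ inherits these properties, which contradicts (a) and (b).

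In situation (c), the set $x-\partial\Z$ is $q$-null for every $x\in\Z$, because it avoids the origin and lies in finitely many hyperplanes. For points near $x$, only displacements with $|z|\leq R<\diam\Z$ contribute to $\mathsf Sf$. Dominated convergence shows that $\mathsf S$ maps bounded continuous functions on $\Z$ to functions of the same kind. Hence $\Lambda$ has a continuous version. Since $h*\Lambda$ is continuous, so does $\rho_\star$.
\end{proof}

\subsection{Vanishing of the fitted background}

\begin{theorem}\label{thm:main}
Assume case {\rm(W)} or {\rm(P)}, the uniform background model, and {\rm(S1)--(S2)}. Suppose that $\rho_\star$ is not exceptional, as in any of the situations of Proposition~\ref{prop:exc}. Then, whatever the true branching ratio $\n\in[0,1)$,
\[
\hat\mu_T\pto0,\qquad\hat f_T\pto1,\qquad\hat\n_T\geq1-\op(1).
\]
In case {\rm(P)}, $\hat\n_T\pto1$.
\end{theorem}

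\begin{proof}
Fix $\mu_0>0$ and let $E_T=\{\hat\mu_T\geq\mu_0\}$. By \eqref{eq:inR}, Proposition~\ref{prop:remote} applies to $F=\rho_\star+K\bar\Lambda$ with $K=\|h\|_\infty$. The competitor $\tilde\lambda=B^{\nu_T}-K\bar\Lambda$ then satisfies
\[
\E\,\Hl^2(\tilde\lambda_+)\leq\E\int|\tilde\lambda-\lambda_\star|=o(T).
\]
By \eqref{eq:oracle2} and \eqref{eq:HL1}, we have $\one_{E_T}\int|\hat\lambda-\lambda_\star|=\op(T)$. Together with \eqref{eq:lln} and Proposition~\ref{prop:avg}(ii), this gives
\begin{equation}\label{eq:approxexc}
\one_{E_T}\,\langle\hat\mu_T+\hat h*\Lambda-\Lambda,\phi\rangle\pto0\qquad\text{for every }\phi\in C_c(\Z).
\end{equation}

Suppose that $\PP[E_T]$ is bounded away from zero along a sequence of horizons. Fix a countable family in $C_c(\Z)$ that determines Radon measures. Along a subsequence, almost surely, \eqref{eq:approxexc} holds for the whole family and both $N/T$ and $\sum_b\hat\theta_b$ are bounded. With positive probability, $E_T$ also occurs infinitely often along this subsequence. Fix an outcome with all these properties, and keep only the horizons at which $E_T$ occurs.

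By \eqref{eq:mass}, $\hat\mu_T$ is bounded. The measures $\hat h(z)\,dz$ are bounded in case (P). In case (W) they are locally bounded on $\{|z|<\diam\Z\}$ by \eqref{eq:range}. After a further extraction, $\hat\mu_T\to\mu\geq\mu_0$ and $\hat h\,dz\to q$ vaguely. The function $z\mapsto\langle\Lambda,\phi(\cdot+z)\rangle$ is continuous, and in case (W) it has compact support in that ball. We can therefore pass to the limit in \eqref{eq:approxexc} and obtain \eqref{eq:exc}, a contradiction.

Thus $\hat\mu_T\pto0$. The other conclusions follow from the definition of $\hat f_T$, from \eqref{eq:lln} and from Proposition~\ref{prop:avg}(iii).
\end{proof}

The amplitude of the heterogeneity plays no role. On a rectangle centered at the origin, for example, the theorem applies to $\rho_\star(x)=1+\varepsilon x_1$ for every small $\varepsilon\neq0$.

\section{Gaussian-mixture backgrounds}\label{sec:gauss}

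We now work in case (E) with the background class of \cite{BJ}. Let $\chi_\sigma$ be the centered Gaussian density with covariance $\sigma^2I$. Let $\mathcal G_\sigma$ be the cone of all mixtures $\chi_\sigma*\xi$, with $\xi$ a finite nonnegative measure. Put
\[
\Delta=\inf_{\rho\in\mathcal G_\sigma}\Big\|\frac{\rho_\star}m-\rho\Big\|_1,
\qquad
\omega^2=\frac{4\|\nabla\sqrt{\rho_\star}\|_2^2}{m(1-\n)}\int|z|^2h(z)\,dz ,
\]
with $\omega=0$ when $\nu_\star=0$. By L\'evy's continuity theorem, $\mathcal G_\sigma$ is closed in $L^1$. Hence $\Delta>0$ exactly when $\rho_\star\notin\mathcal G_\sigma$. In this section $D_T$ counts only the kernel generators.

\begin{theorem}\label{thm:gauss}
Assume case {\rm(E)}, {\rm(S1)--(S2)}, $\Delta>0$ and $\omega<\infty$. Let $(\hat\rho,\hat\nu)$ be any estimator that has the following two properties with probability tending to one.
\begin{itemize}
\item[(a)] $\hat\rho\in\mathcal G_\sigma\setminus\{0\}$, with mixing measure supported in a fixed ball.
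\item[(b)] $(\hat\rho,\hat\nu)$ maximizes \eqref{eq:lik} among the pairs $(c\hat\rho,\nu)$ with $c\geq0$ and $\nu\in\mathcal V_T$.
\end{itemize}
Then
\[
1-\frac{3\omega}\Delta-\op(1)\leq\hat\n_T\leq1+\op(1).
\]
In particular, $\hat\n_T\pto1$ for every Poisson catalog whose intensity is not in $\mathcal G_\sigma$.
\end{theorem}

The shape of the mixture may come from maximum likelihood or from a projected flow, with any number of components. Only the kernel and one scale factor have to be fitted by likelihood. For fixed $\rho_\star$ and $\n$, the lower bound tends to one as the spatial spread of $h$ shrinks.

\begin{proof}
We first compare the fit with an intensity that uses no background. Let $\pi=(1-\n)\sum_{j\geq0}h^{*j}$, which is a probability measure, and put
\[
\rho^\dagger=(1-\n)\Lambda=\pi*\rho_\star\in\mathcal R,\qquad\lambda^\dagger=\rho^\dagger+B^{\nu_\star}.
\]
Then $\rho^\dagger\geq(1-\n)\rho_\star$, and so $\lambda^\dagger\geq2c_0\lambda_\star$. Since $h$ is radial, $\int|z|^2\pi(dz)=(1-\n)^{-1}\int|z|^2h$. Convexity of the squared Hellinger distance gives
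\[
\|\sqrt{\rho_\star}-\sqrt{\rho^\dagger}\|_2^2\leq\|\nabla\sqrt{\rho_\star}\|_2^2\int|z|^2\pi(dz)=\frac{m\omega^2}4 .
\]
Consequently,
\begin{equation}\label{eq:dagger}
\|\rho_\star-\rho^\dagger\|_1\leq m\omega,\qquad\int_\Z\frac{(\rho_\star-\rho^\dagger)^2}{\rho^\dagger}\leq\frac4{1-\n}\cdot\frac{m\omega^2}4=\bar\Lambda\omega^2 .
\end{equation}

Proposition~\ref{prop:remote} provides $\tilde\lambda=B^{\nu_T}$ such that $W_T:=\int|\tilde\lambda-\lambda^\dagger|$ has mean $o(T)$. On $G^c$ we have $\lambda^\dagger-\tilde\lambda\geq c_0\lambda_\star$, so $Y\leq W_T/c_0$. The map $u\mapsto(u-v)^2/u$ is $c_0^{-2}$-Lipschitz on $\{u\geq c_0v\}$, so $X\leq T\bar\Lambda\omega^2+W_T/c_0^2$. The last paragraph of Appendix~\ref{app:oracle} shows that \eqref{eq:oracle1} holds for the present estimator and competitor, up to a term $\op(T)$. Hence $\Hl^2(\hat\lambda)\leq T\bar\Lambda\omega^2+\op(T)$. Both $\hat\lambda$ and $\lambda_\star$ have integral $T\bar\Lambda+\op(T)$, so the Cauchy-Schwarz inequality yields
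\begin{equation}\label{eq:gaussL1}
\frac1T\int|\hat\lambda-\lambda_\star|\leq2\bar\Lambda\omega+\op(1).
\end{equation}

Next let $\Delta'$ be the $L^1$ distance from $\Lambda/\bar\Lambda=\rho^\dagger/m$ to $\mathcal G_\sigma$. By \eqref{eq:dagger}, $\Delta'\geq\Delta-\omega$. The Hahn-Banach theorem gives a function $\phi$ such that
\[
\|\phi\|_\infty\leq1,\qquad\langle\rho,\phi\rangle\leq0\ \text{ for all }\rho\in\mathcal G_\sigma,\qquad\langle\Lambda,\phi\rangle=\bar\Lambda\Delta'.
\]
Every translate of $\phi$ has the first two properties, because $\mathcal G_\sigma$ is translation invariant. It follows that $\langle\Lambda,\phi(\cdot+z)\rangle\leq\bar\Lambda\Delta'$ for all $z$. By Proposition~\ref{prop:avg}(ii) and \eqref{eq:lln},
\[
\frac1T\int\hat\lambda\phi\leq\hat\n_T\bar\Lambda\Delta'+\op(1),\qquad\frac1T\int\lambda_\star\phi=\bar\Lambda\Delta'+\op(1).
\]
Comparison with \eqref{eq:gaussL1} gives $(1-\hat\n_T)\Delta'\leq2\omega+\op(1)$. Proposition~\ref{prop:avg}(iii) gives $0\leq\hat\n_T\leq1+\op(1)$, and therefore $(1-\hat\n_T)\Delta\leq3\omega+\op(1)$.
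\end{proof}

\section{Consistency and the sharp threshold}\label{sec:cons}

We return to the maximizer over $\mathcal C_T\times\mathcal V_T$ and ask how accurate the model must be for the separation to succeed. Define
\[
\delta_T^2=\inf_{\rho\in\mathcal C_T,\ \nu\in\mathcal V_T}\frac{\E\,\Hl^2(\rho+B^\nu)}T,\qquad
\zeta_T^2=\delta_T^2+\frac{D_T\log T}T,\qquad
\ell_T=\min(L_T,\sqrt T).
\]

\subsection{Consistency of the joint estimator}

Excitation differs from background in two ways. It responds to chance fluctuations in the number of immigrants, and it is absent at the start of the catalog. The first property controls the fitted kernel at lags up to $\sqrt T$. The second makes longer lags irrelevant.

\begin{theorem}\label{thm:cons}
In any of the cases {\rm(W)}, {\rm(P)}, {\rm(E)}, assume {\rm(S1)}, $\int\kappa^2dQ<\infty$ and
\begin{equation}\label{eq:resolution}
\ell_T\,\zeta_T^2\to0 .
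\end{equation}
Then $\langle\hat\rho,\phi\rangle\pto\langle\rho_\star,\phi\rangle$ for every bounded measurable $\phi$, and $\hat f_T\pto f_\star$. In cases {\rm(P)} and {\rm(E)}, $\hat\n_T\pto\n$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:oracle} with $A_T=0$, followed by \eqref{eq:HL1}, gives
\begin{equation}\label{eq:rate}
\Hl^2(\hat\lambda)=\Op(T\zeta_T^2),\qquad\int|\hat\lambda-\lambda_\star|=\Op(T\zeta_T).
\end{equation}
Fix a test function $0\leq\phi\leq1$, and put $\mathsf e=\langle\hat\rho-\rho_\star,\phi\rangle$. Add an index $b=\star$ for the true kernel, with $\hat\theta_\star=-1$ and $a_\star=\kappa$. Setting $y_b(t)=\langle B^{\nu_b}(t,\cdot),\phi\rangle$, we have
\begin{equation}\label{eq:diff}
\langle\hat\lambda(t,\cdot)-\lambda_\star(t,\cdot),\phi\rangle=\mathsf e+\sum_b\hat\theta_by_b(t),\qquad\sum_b|\hat\theta_b|=\Op(1).
\end{equation}
In the cluster representation of Appendix~\ref{app:cluster}, a cluster started at time $\tau$ contributes a nonnegative random function $\Upsilon_b(t-\tau)$ to $y_b(t)$. Put $\Gamma_b=m\,\E\Upsilon_b$, so that $\E y_b(t)=\int_0^t\Gamma_b$. By \eqref{eq:range} and \eqref{eq:V},
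\begin{equation}\label{eq:Ups}
\int_0^\infty\Gamma_b\leq C,\qquad\sum_b\E\Big(\int_0^\infty\Upsilon_b\Big)^2\leq CD_T .
\end{equation}
Let $w=\one_{(0,1]}-\one_{(1,2]}$ and $\gamma(u)=\frac12\int w(t)w(t+u)\,dt$ for $u\geq0$. The function $\gamma$ is Lipschitz, equals one at zero and vanishes beyond $2$. For $1\leq\ell\leq T/4$, define
\[
J_b(\ell)=\int_0^\infty\Gamma_b(s)\gamma(s/\ell)\,ds,\qquad J(\ell)=\sum_b\hat\theta_bJ_b(\ell).
\]

\emph{Step 1: fluctuations of the immigrants.} We claim that
\begin{equation}\label{eq:step1}
J(\ell)=\Op\big(\zeta_T\sqrt\ell+\ell^{3/2}/T\big).
\end{equation}
For $0\leq j<n:=\lfloor T/2\ell\rfloor$, let $w_j(t)=w(t/\ell-2j)$, and call its support block $j$. Let $I_j$ be the sum of $w_j$ over the immigrant times. The variables $Z_j=\operatorname{sign}I_j$ are independent and centered. For $e\in\{-1,0,1\}$, symmetry gives
\[
\E\operatorname{sign}(I_j+e)=e\,p_\ell,\qquad p_\ell=\PP[I_j\in\{0,1\}]\geq c\,\ell^{-1/2},
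\]
where the bound holds because $I_j$ is a difference of two independent Poisson variables with mean $m\ell$. Put $S_b=\sum_jZ_j\int w_jy_b\,dt$. The Mecke formula \eqref{eq:mecke} yields
\[
\E S_b=p_\ell\sum_j\iint w_j(\tau)w_j(\tau+s)\Gamma_b(s)\,ds\,d\tau=2\ell n\,p_\ell\,J_b(\ell).
\]

To bound the fluctuation of $S_b$, note first that $\E y_b$ is increasing and bounded. Hence $\sum_j|\int w_j\E y_b\,dt|\leq C\ell$. Next split $\int w_j(y_b-\E y_b)\,dt=R_j'+R_j''$ into the centered contributions of the clusters started in block $j$ and before block $j$. The variables $Z_jR_j'$ are independent, and the $Z_jR_j''$ are martingale differences. By \eqref{eq:var}, and because the blocks are disjoint,
\[
\Var\sum_jZ_j(R_j'+R_j'')\leq2\sum_j\Var\int w_jy_b\,dt\leq2mT\,\E\Big(\int_0^\infty\Upsilon_b\Big)^2 .
\]
Thus $\max_b|S_b-\E S_b|=\Op(\ell+\sqrt{TD_T})$ by \eqref{eq:Ups}.

On the other hand, each $w_j$ integrates to zero, so \eqref{eq:diff} gives $|\sum_b\hat\theta_bS_b|\leq\int|\hat\lambda-\lambda_\star|$. Since $2\ell n\,p_\ell\geq cT/(2\sqrt\ell)$, the claim follows from \eqref{eq:rate}.

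\emph{Step 2: the start of the catalog.} Let $v(t)=-\ell^{-1}\gamma'(t/\ell)$. This function is supported in $[0,2\ell]$, is bounded by $C/\ell$, and satisfies $\int_s^\infty v=\gamma(s/\ell)$. Hence $\int v=1$ and $\int v\,\E y_b=J_b(\ell)$. Only clusters started before time $2\ell$ contribute to $\int vy_b$, so $\sum_b\Var\int vy_b\leq CD_T/\ell$. Integrate \eqref{eq:diff} against $v$, and apply \eqref{eq:HL1} with $S=(0,2\ell]\times\Z$. This gives
\begin{equation}\label{eq:step2}
\mathsf e+J(\ell)=\Op\big(\zeta_T^2T/\ell+\zeta_T\sqrt{T/\ell}\big).
\end{equation}

\emph{Step 3: choice of scales.} At horizons where $L_T\geq\sqrt T$, take $\ell=\sqrt T$ in \eqref{eq:step1} and \eqref{eq:step2}. Then $\mathsf e=\op(1)$ by \eqref{eq:resolution}.

At the other horizons, choose $\ell$ such that $\ell/L_T\to\infty$, $\ell\leq L_T\log T$ and $\ell\zeta_T^2\to0$. Then $J(\ell)=\op(1)$ by \eqref{eq:step1}, and $\mathsf e+J(T/4)=\op(1)$ by \eqref{eq:step2}. For $b\neq\star$, only events of age greater than $L_T$ in their cluster contribute to $\Gamma_b$ beyond $2L_T$. Hence
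\[
\int_{2L_T}^\infty\Gamma_b\leq C\|\Lambda-\Lambda_{L_T}\|_1\to0 .
\]
The tail of the fixed integrable function $\Gamma_\star$ also tends to zero. Therefore $J_b(\ell)$ and $J_b(T/4)$ both equal $\int\Gamma_b+o(1)$, uniformly in $b$, and again $\mathsf e=\op(1)$.

Finally, $\hat\rho\leq T^{-1}\int_0^T\hat\lambda\,dt$, and the right side tends to $\Lambda$ in $L^1$, in probability. This removes the support restriction on $\phi$ in case (W). Taking $\phi=1$ gives the limit of $\hat f_T$, and Proposition~\ref{prop:avg}(iii) gives that of $\hat\n_T$.
\end{proof}

If the truth belongs to the model, then $\delta_T=0$. Take, for instance, a fixed histogram kernel $\nu_\star$ and nested histogram models that contain it, satisfy (S1)--(S2), and have $D_T\log T=o(\sqrt T)$. In the rectangle example of Section~\ref{sec:main}, the same estimator then gives $\hat f_T\pto f_\star$ for $\varepsilon=0$ and $\hat f_T\pto1$ for every small $\varepsilon\neq0$.

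Condition \eqref{eq:resolution} can also be met for Omori tails. In case (W) or (P), suppose $\nu_\star\leq C\kappa(r)(1+s)^{-p}$ with $p>1$ and $\int\kappa^2dQ<\infty$. Cut $\nu_\star$ at a fixed lag $L$, and add the long-run mean of the removed excitation to the background. By \eqref{eq:var}, \eqref{eq:V} and Minkowski's inequality, the removed excitation has variance at most $CL^{1-2p}$. Histograms of vanishing mesh for both components, cut at lag $L$, therefore satisfy $\limsup_TL\delta_T^2\leq CL^{2-2p}$. Thus \eqref{eq:resolution} holds if $D_T\log T=o(T)$ and $L_T$ grows slowly enough.

\subsection{The threshold}

We now work in case (P) and let the true background depend on the horizon:
\[
\rho_\star=m(1+\varepsilon_T\varphi),\qquad\int_\Z\varphi=0,\qquad\|\varphi\|_\infty\leq\tfrac12,\qquad0\leq\varepsilon_T\leq1,\qquad\varepsilon_T\to0 .
\]
The background model is a fixed cone $\mathcal C$ generated by linearly independent bounded densities. We make three assumptions.
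\begin{itemize}
\item[(T1)] The constant $1$ is a combination of the generators of $\mathcal C$ with strictly positive coefficients. Some character $e_\xi(x)=e^{2\pi i\xi\cdot x}$ is orthogonal to $\mathcal C$ but not to $\varphi$.
\item[(T2)] The fixed kernel $\nu_\star$ belongs to every $\mathcal V_T$, and both $\int\kappa^2dQ$ and $\int s\,\nu_\star\,ds\,dz\,Q(dr)$ are finite.
\item[(T3)] Condition (S1) holds, and $\ell_TD_T\log T=o(T)$. For each nonnegative step function $k$ of $|z|$ with dyadic breakpoints, $\one_{(0,\ell_T]}(s)k(z)\in\mathcal V_T$ for all large $T$.
\end{itemize}
For the uniform model, (T1) holds whenever $\varphi\neq0$. For histograms or periodic B-splines on a regular grid of mesh $1/J$, it holds whenever $\varphi$ has a nonzero Fourier coefficient in $J\mathbb Z^d$. The grid may be arbitrarily fine.

\begin{theorem}\label{thm:threshold}
Under {\rm(T1)--(T3)},
\[
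\hat\n_T\pto
\begin{cases}
\n&\text{if }\ \varepsilon_T^2\min(L_T,\sqrt T)\to0,\\
1&\text{if }\ \varepsilon_T^2\min(L_T,\sqrt T)\to\infty .
\end{cases}
\]
\end{theorem}

\begin{proof}
The law of the event times, marks and genealogy does not depend on $\varepsilon_T$. Hence the proofs of Proposition~\ref{prop:oracle}, of Proposition~\ref{prop:avg}(i) and (iii), and of Theorem~\ref{thm:cons} with $\phi=1$ apply without change. The model element $m+B^{\nu_\star}$ shows that $\delta_T^2\leq m\varepsilon_T^2$. This proves the first case.

Suppose now that $\ell_T\varepsilon_T^2\to\infty$. Then $D_T\log T=o(T\varepsilon_T^2)$ by (T3). Put $\hat m=\int_\Z\hat\rho$. Proposition~\ref{prop:avg}(iii) gives
\begin{equation}\label{eq:mhat}
\hat m=\bar\Lambda(1-\hat\n_T)+\op(1).
\end{equation}
It is therefore enough to show that $E_T=\{\hat m\geq2\mu_0\}$ has vanishing probability for every $\mu_0>0$.

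\emph{Step 1: spatial contrasts.} Write $\Lambda=\bar\Lambda+\varepsilon_T\psi$, where $\psi=m\sum_{j\geq0}h^{*j}*\varphi$. The function $\psi$ is bounded, has integral zero, and satisfies $\psi-h*\psi=m\varphi$. Let $\phi$ be bounded with integral zero. We have
\[
\E\int B^{\nu_b}\phi=\iint k_b(s,z)\int_0^{T-s}\langle\Lambda_t,\phi(\cdot+z)\rangle\,dt\,ds\,dz .
\]
By \eqref{eq:relax}, replacing $\Lambda_t$ with $\Lambda$ changes this by $O(1)$. By \eqref{eq:var} and \eqref{eq:V}, the variances of $\int B^{\nu_b}\phi$ sum to $O(TD_T)$. The same two estimates apply to $\int\lambda_\star\phi$. Since $\sqrt{TD_T}=o(T\varepsilon_T)$, we obtain
\begin{equation}\label{eq:contrast}
\begin{aligned}
\Big|\frac1T\int B^{\hat\nu}\phi\Big|&\leq\hat\n_T\,\varepsilon_T\sup_z|\langle\psi,\phi(\cdot+z)\rangle|+\op(\varepsilon_T),\\
\frac1T\int\lambda_\star\phi&=\varepsilon_T\langle\psi,\phi\rangle+\op(\varepsilon_T).
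\end{aligned}
\end{equation}
The bound \eqref{eq:rate} still holds, with $\zeta_T\to0$. Together with \eqref{eq:contrast} it gives $\langle\hat\rho,\phi\rangle\pto0$. Thus $\hat\rho-\hat m\pto0$ in the finite-dimensional span of $\mathcal C$. By (T1), we have $\hat\rho-\mu_0\in\mathcal C$ on $E_T$, apart from an event of vanishing probability.

\emph{Step 2: a competitor with negative background.} Put $K=\|h\|_\infty+1$. Add a radial approximate identity to $K-h$, and approximate the sum in $L^1$ by step functions. This produces functions $k^{(j)}$ as in (T3) with
\[
\|k^{(j)}*\psi-m\varphi\|_2\to0,\qquad\|k^{(j)}\|_1\to1+K-\n .
\]
Take $k=k^{(j_T)}$, with $j_T\to\infty$ so slowly that $\|k\|_\infty^2=o(\ell_T\varepsilon_T^2)$ and $v_T:=\ell_T^{-1}\one_{(0,\ell_T]}(s)k(z)$ belongs to $\mathcal V_T$. Let $A_T=\bar\Lambda\|k\|_1-m$, which tends to $K\bar\Lambda$. The competitor $\tilde\lambda=B^{\nu_\star+v_T}-A_T$ satisfies
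\[
\tilde\lambda-\lambda_\star=(B^{v_T}-k*\Lambda)+\varepsilon_T(k*\psi-m\varphi).
\]
By \eqref{eq:L2remote} and $\ell_T\leq T/\ell_T$, we get $\E\int(\tilde\lambda-\lambda_\star)^2=o(T\varepsilon_T^2)$. Since $\lambda_\star\geq m/2$, the same bound holds for $\E\,\Hl^2(\tilde\lambda_+)$. Proposition~\ref{prop:oracle} and \eqref{eq:HL1} now give
\[
\one_{E_T}\int|\hat\lambda-\lambda_\star|=\op(T\varepsilon_T).
\]

\emph{Step 3: the unresolved frequency.} Apply \eqref{eq:contrast} to $\phi=e_\xi$. The fitted background contributes nothing at this frequency. The quantity $|\langle\psi,e_\xi(\cdot+z)\rangle|$ does not depend on $z$, and it is nonzero because $\psi-h*\psi=m\varphi$. By Step 2, it follows that $\hat\n_T\geq1-\op(1)$ on $E_T$. In view of \eqref{eq:mhat}, this forces $\PP[E_T]\to0$.
\end{proof}

\section{Discussion}\label{sec:disc}

These results answer the question of joint estimation raised in \cite{BJ}. Likelihood separates background from triggering when the model is accurate on the scale \eqref{eq:resolution}. Beyond that scale it can return a critical model for every subcritical truth, even when the error of the background model tends to zero. A nearly critical non-parametric fit is therefore not evidence of criticality by itself. The resolution of the background and the largest triggering lag have to be chosen together.

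The criticality theorems concern flexible kernels. They do not cover a single parametric Omori law, and so they do not account for the particular supercritical fit reported in \cite{BJ}. The identity \eqref{eq:key} also uses radial profiles that are not monotone. The limit under a monotonicity constraint remains open. So does the threshold for productivities of infinite variance, and for catalogs with an unobserved past, where Step 2 in the proof of Theorem~\ref{thm:cons} is not available.

\appendix

\section{Cluster estimates and remote triggering}\label{app:cluster}

We use the Hawkes-Oakes representation \cite{HO}. Immigrant times form a Poisson process of rate $m$ on $(0,\infty)$. Each time carries an independent cluster $\mathcal K$, whose root has spatial density $\rho_\star/m$. An event with mark $r$ has a Poisson number of children with mean $\kappa(r)$, before any are discarded. The age of an event is its lag from the root.

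Let $\Pi$ be the Poisson process of pairs $(\tau,\mathcal K)$. We use the Mecke and variance formulas \cite[Chapter~4]{LP},
\begin{align}
\E\sum_{(\tau,\mathcal K)\in\Pi}f(\tau,\mathcal K,\Pi)&=m\int_0^\infty\E f(\tau,\mathcal K,\Pi+\delta_{(\tau,\mathcal K)})\,d\tau,\label{eq:mecke}\\
\Var\sum_{(\tau,\mathcal K)\in\Pi}f(\tau,\mathcal K)&=m\int_0^\infty\E|f(\tau,\mathcal K)|^2\,d\tau,\label{eq:var}
\end{align}
where on the right $\mathcal K$ is independent of $\Pi$.

\subsection{Ergodic limits}

As in \cite[Appendix~A]{BJ}, adding immigrants at negative times gives a stationary process that contains the observed one. It is ergodic, being a factor of a marked Poisson process, and its mean intensity is $\Lambda$. Set $\Lambda_t=0$ for $t<0$. The added events have mean rate $\|\Lambda-\Lambda_t\|_1$ at time $t$. For $t\geq0$ this rate equals $m$ times the expected number of events of age greater than $t$ in a cluster, and so it tends to zero.

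Apply the mean ergodic theorem to the stationary event count, and to the stationary intensity at almost every fixed $x$. Dominated convergence in $x$, with bound $2\Lambda(x)$, gives \eqref{eq:lln} for the stationary process. The added events contribute $o(T)$ in mean, so \eqref{eq:lln} holds as stated.

\begin{proof}[Proof of Proposition~\ref{prop:remote}]
Let $k\geq0$ be radial and integrable, and put $v=L^{-1}\one_{(0,L]}(s)k(z)$. For the stationary process, $B^v(t,x)$ is an ergodic average over a time interval of length $L$, with mean $k*\Lambda(x)$. The preceding argument gives
\[
\lim_{L\to\infty}\limsup_{T\to\infty}\frac1T\,\E\int|B^v-k*\Lambda|=0 .
\]
For any two kernels, $\E\int|B^\nu-B^{\nu'}|\leq T\bar\Lambda\|\nu-\nu'\|$. Given $F\in\mathcal R$, choose $k$ with $k*\Lambda$ close to $F$, then take $L$ large, and then approximate $\nu_\star+v$ using (S2). In case (W), displacements beyond $\diam\Z$ do not affect any field and are dropped. A diagonal argument completes the proof.
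\end{proof}

\subsection{Second moments}

Assume $\int\kappa^2dQ<\infty$. For $a\geq0$, let $V_a=\sum_{i\in\mathcal K}a(r_i)$. Discarding events only decreases $V_a$, so we may suppose that none are discarded. Conditioning on the mark of the root gives
\[
\E V_a=\int a\,dQ+\n\,\E V_a,\qquad\E V_a^2=\int(a+\kappa\,\E V_a)^2dQ+\n\,\E V_a^2 .
\]
Apply these recursions first to finitely many generations, and then pass to the limit. We obtain
\begin{equation}\label{eq:V}
\E V_a\leq\frac1{1-\n}\int a\,dQ,\qquad\E V_a^2\leq C\int a^2dQ .
\end{equation}
If also $\bar s:=\int s\,\nu_\star\,ds\,dz\,Q(dr)<\infty$, then summing the expected ages over generations gives
\begin{equation}\label{eq:relax}
\int_0^\infty\|\Lambda-\Lambda_t\|_1\,dt\leq m\bar s\sum_{j\geq1}j\,\n^{j-1}<\infty .
\end{equation}

Under both assumptions, in case (P), let $v=\ell^{-1}\one_{(0,\ell]}(s)k(z)$ with $\ell\geq1$ and $k$ bounded. A cluster started at $\tau$ contributes at most $\|k\|_\infty V_1/\ell$ to $B^v(t,x)$, and the integral of this contribution over $\tau$ is at most $\|k\|_\infty V_1$. Hence $\Var B^v(t,x)\leq C\|k\|_\infty^2/\ell$ by \eqref{eq:var}. Moreover,
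\[
|\E B^v(t,x)-k*\Lambda(x)|\leq\frac{\|k\|_\infty}\ell\int_{t-\ell}^t\|\Lambda-\Lambda_s\|_1\,ds .
\]
The right side is at most $\bar\Lambda\|k\|_\infty$, and by \eqref{eq:relax} its integral over $t>0$ is at most $C\ell\|k\|_\infty$. Therefore
\begin{equation}\label{eq:L2remote}
\E\int(B^v-k*\Lambda)^2\leq C\|k\|_\infty^2\,(T/\ell+\ell).
\end{equation}

\section{Uniform time averages}\label{app:avg}

This appendix proves Proposition~\ref{prop:avg}. For bounded $\phi$ on $\Z$, write
\[
U_b(\phi)=\int B^{\nu_b}\phi=\sum_ia_b(r_i)F_b(t_i,x_i),\qquad F_b(t,y)=\iint k_b(s,z)\one_{\{t+s\leq T\}}\phi(y+z)\,ds\,dz .
\]
The function $F_b$ is deterministic and bounded by $\|k_b\|_1\|\phi\|_\infty$. The difference $U_b(\phi)-\int F_b\lambda_\star$ is a martingale integral, with second moment at most $T\bar\Lambda\|\phi\|_\infty^2\|k_b\|_1^2\int a_b^2\,dQ$. Summing over $b$ gives
\begin{equation}\label{eq:Ub}
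\max_b\Big|U_b(\phi)-\int F_b\lambda_\star\Big|=\Op(\sqrt{TD_T})=\op(T).
\end{equation}

Take $\phi=1$. Since $\lambda_\star\geq\rho_\star$, the normalization of $k_b$ gives $\int F_b\lambda_\star\geq c(T-L_T)$. Here $c=|\Z|\inf\rho_\star$ in case (W), and $c=m$ otherwise. Hence $\min_bU_b(1)\geq cT/2$ with probability tending to one. Since $\sum_b\hat\theta_bU_b(1)\leq N$ by \eqref{eq:mass}, this proves (i).

For (ii), we have
\[
\int F_b\lambda_\star=\iint k_b(s,z)\Big\langle\int_0^{T-s}\lambda_\star(t,\cdot)\,dt,\ \phi(\cdot+z)\Big\rangle\,ds\,dz .
\]
By \eqref{eq:lln} and $L_T=o(T)$, the inner time integral equals $T\Lambda+\op(T)$ in $L^1$, uniformly over $s\leq L_T$. In case (W) only displacements with $|z|\leq R<\diam\Z$ contribute, because $\phi$ has compact support, and \eqref{eq:range} applies. The resulting error is thus $\op(T)$ uniformly in $b$. Multiplying by $\hat\theta_b$ and using (i) and \eqref{eq:Ub} proves (ii).

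Finally, \eqref{eq:Ub} with $\phi=1$ gives $N\hat f_T\leq\hat\n_T\int\lambda_\star+\op(T)$, which is the first part of (iii). The second part is (ii) with $\phi=1$. \qed

\section{Proof of the oracle inequality}\label{app:oracle}

This appendix proves Proposition~\ref{prop:oracle}. The set $G$ is predictable. Write $\sum_G$ for a sum over the events in $G$. Let $N'$ be the number of events outside $G$, so that $\E N'=\E Y$.

For a model intensity $\lambda$ with deterministic coefficients, the variable
\[
\exp\Big\{\frac12\sum\nolimits_G\log\frac\lambda{\lambda_\star}-\int_G\big(\sqrt{\lambda\lambda_\star}-\lambda_\star\big)\Big\}
\]
is the terminal value of a nonnegative local martingale started at one. Its mean is therefore at most one. We apply Markov's inequality and a union bound to all coefficient vectors with entries in $T^{-4}\mathbb Z\cap[0,T+1]$. There are at most $\exp(CD_T\log T)$ of them.

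By \eqref{eq:mass} and Proposition~\ref{prop:avg}(i), all fitted coefficients lie in $[0,T]$ with probability tending to one. Rounding them upward gives a grid intensity $\lambda'\geq\hat\lambda$. The integrals of the generating fields sum to $\Op(TD_T)$, so $\int(\lambda'-\hat\lambda)=\Op(T^{-2})$. Hence
\begin{equation}\label{eq:round}
\int\big(\sqrt{\lambda'}-\sqrt{\hat\lambda}\big)\sqrt{\lambda_\star}\leq\Big(\int(\lambda'-\hat\lambda)\Big)^{1/2}\Big(\int\lambda_\star\Big)^{1/2}
\end{equation}
is $\op(1)$. With probability tending to one, we conclude that
\[
\sum\nolimits_G\log\frac{\hat\lambda}{\lambda_\star}\leq2\int_G\Big(\sqrt{\hat\lambda\lambda_\star}-\lambda_\star\Big)+CD_T\log T .
\]
By \eqref{eq:mass}, $2\int_G(\hat\lambda\lambda_\star)^{1/2}\leq N+\int\lambda_\star-\Hl^2(\hat\lambda)$. Therefore
\begin{equation}\label{eq:H1}
\Hl^2(\hat\lambda)\leq\sum\nolimits_G\log\frac{\lambda_\star}{\hat\lambda}+N-\int\lambda_\star+2Y+CD_T\log T .
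\end{equation}

We now use optimality. If $\hat\rho-\mu_0\in\mathcal C_T$, or if $A_T=0$, then $\hat\lambda+u\tilde\lambda$ belongs to the model for all small $u>0$. Differentiating \eqref{eq:lik} at $u=0$ gives
\[
\sum_{i=1}^N\frac{\tilde\lambda}{\hat\lambda}(t_i,x_i)\leq\int\tilde\lambda .
\]
Each summand is at least $-A_T/\mu_0$. Hence
\begin{equation}\label{eq:H2}
\sum\nolimits_G\Big(\frac{\tilde\lambda}{\hat\lambda}-1\Big)\leq\int\tilde\lambda-N+\Big(1+\frac{A_T}{\mu_0}\Big)N' .
\end{equation}

Let $\mathcal M$ be the sum $\sum_G(\lambda_\star/\tilde\lambda-1)$ minus its compensator. Its integrand is bounded, and $\E\mathcal M^2\leq\E X/c_0$. Since $\tilde\lambda\leq\lambda_\star$ on $G^c$,
\begin{equation}\label{eq:H3}
\sum\nolimits_G\Big(\frac{\lambda_\star}{\tilde\lambda}-1\Big)+\int(\tilde\lambda-\lambda_\star)\leq\mathcal M+X .
\end{equation}
On $G$ we have $\log(\lambda_\star/\hat\lambda)\leq(\lambda_\star/\tilde\lambda-1)+(\tilde\lambda/\hat\lambda-1)$. Combining \eqref{eq:H1}--\eqref{eq:H3} yields
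\[
\Hl^2(\hat\lambda)\leq X+\mathcal M+(1+A_T/\mu_0)N'+2Y+CD_T\log T,
\]
which proves \eqref{eq:oracle1}. Pointwise comparison gives
\[
X\leq(1+c_0^{-1/2})^2\,\Hl^2(\tilde\lambda_+),\qquad Y\leq(1-c_0^{1/2})^{-2}\,\Hl^2(\tilde\lambda_+),
\]
and \eqref{eq:oracle2} follows. \qed

It remains to cover the estimator of Theorem~\ref{thm:gauss}. Its competitor has no background, so condition (b) suffices for \eqref{eq:mass} and \eqref{eq:H2}. To obtain \eqref{eq:H1}, partition the ball of centers into $O(\log T)$ cells of vanishing diameter. Let $\bar\chi_j(x)$ be the supremum of $\chi_\sigma(x-y)$ over $y$ in cell $j$. Then $\int_\Z\bar\chi_j\to1$ uniformly in $j$. Thus $\hat\rho$ is bounded above by a nonnegative combination of the $\bar\chi_j$ with mass $(1+o(1))\int_\Z\hat\rho$. Use the $\bar\chi_j$ as background generators in the union bound. The grid intensity $\lambda'\geq\hat\lambda$ now satisfies $\int(\lambda'-\hat\lambda)=\op(T)$. By \eqref{eq:round}, both \eqref{eq:H1} and \eqref{eq:oracle1} hold with an additional term $\op(T)$.

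\end{document}
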